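\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Exact and asymptotically efficient selection in a linear model\\
with diverging number of variable groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear model with a deterministic design, grouped variables and an
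unknown error law that may have no moments. We construct an estimator together
with $m$ observable vectors that are exactly exchangeable with its estimation
error. For all exchangeable errors, they give simultaneous confidence intervals,
control of the familywise error rate and control of the false discovery rate in
finite samples. At level $\alpha$, a nontrivial answer requires more than
$1/\alpha$ observations per coefficient. The main result is that this exactness
has no first-order cost. If the errors are i.i.d.\ with finite Fisher information
and the largest leverage is $o(1/\log n)$, the exact interval for any slope
contrast has the Cram\'er--Rao length. If the leverage decays polynomially, the
simultaneous critical values are asymptotically those of a Gaussian model whose
variance is the inverse Fisher information. The same holds for the
Benjamini--Hochberg thresholds when the group estimates are weakly correlated on
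average. For bounded, well-conditioned designs this covers $O(n^c)$ groups of
fixed size for every $c<1$. Under a minimal signal condition, the oracle property
follows with the efficient variance.
\end{abstract}

\section{Introduction}
\subsection{Motivation and earlier work}

Ciuperca (2018) asks how to detect the significant groups of a linear model, and
estimate them accurately, when the errors may lack a mean and the number of groups
is $g=O(n^c)$ with $c<1$. Her proposal is the adaptive elastic-net group quantile
estimator. It leaves three matters unsettled.
\begin{itemize}
\item The selection guarantee is asymptotic. For a given sample, nothing bounds
the chance that a selected group is spurious.
\item The limiting variance is that of ordinary quantile regression, so there is
no first-order gain in accuracy.
\item Assumptions (A2) and (A3) of that paper together force $g^2/n\to0$.
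\end{itemize}
Ideally one procedure would control its errors in finite samples whatever the
error law, would be as accurate as if this law were known, and would work for
every $c<1$. These aims have mostly been studied apart.

On the side of exactness, the knockoff filter (Barber and Cand\`es, 2015; Dai and
Barber, 2016) and conditional calibration (Fithian and Lei, 2022) control the false
discovery rate for a fixed design with Gaussian errors. Model-X knockoffs
(Cand\`es et al., 2018) require instead a random design of known law. For a fixed
design with $r$ regressors and exchangeable errors, Lei and Bickel (2021) give an
exact test of level $\alpha$ when $n/r$ is at least about $1/\alpha$, and Wen, Wang
and Wang (2025) give a valid test when $r<n/2$. Both are built from linear
functions of the response. Guan (2024) adjoins one permuted copy of the design at
a time and guarantees level $2\alpha$. Hilbert, MacEachern and Zhang (2024) allow
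robust fits in that construction.

On the side of accuracy, the Cram\'er--Rao bound can be attained without knowing
the error density when $r$ is fixed (Stein, 1956; Bickel, 1982; Koul and Susarla,
1983). Feng et al.\ (2024) determine the best convex loss. When there is no
nuisance slope, the adaptive rank tests of H\'ajek (1962) are both exact and
efficient. With many regressors, however, robust estimators acquire a bias that can
exceed their standard error once $r^2/n$ is not small (Huber, 1973; Mammen, 1989).
Standard normality results for quantile estimators need roughly $r^3/n\to0$ (He and
Shao, 2000), or $r^{8/3}/n\to0$ after smoothing (He et al., 2023).

\subsection{Contribution of the present paper}

We show that the three aims can be met together. Theorem \ref{exact} gives
finite-sample confidence statements, familywise error control and false discovery
rate control for all exchangeable errors. Theorem \ref{eff} shows that, for i.i.d.\
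errors with finite Fisher information $\I$ and designs with small leverage, these
same procedures behave like their classical counterparts in a Gaussian model of
variance $1/\I$. Theorem \ref{oracle} deduces an efficient oracle property for
signals above an explicit threshold. No moment or symmetry condition is used. To
our knowledge, no earlier test is both valid in finite samples for all i.i.d.\
errors and efficient on general fixed designs with a diverging number of nuisance
slopes.

Permuted copies of the design play two roles. An outer set of copies produces exact
replicates of the whole error vector. An inner set removes, to all orders, the bias
that many regressors cause in an adaptive one-step fit. Permuted copies themselves
are not new: they appear in the tests cited above and in the pseudovariables of Wu,
Boos and Stefanski (2007). Given the replicates, we calibrate with the maximum
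statistic, as in Westfall and Young (1993), and with conformal risk control
(Angelopoulos et al., 2024).

Section \ref{model} describes the model. Sections \ref{finite} and \ref{asym} state
the finite-sample and asymptotic results. Section \ref{algo} gives the fitting
algorithm, and Section \ref{proofs} contains all the proofs.

\section{Model}\label{model}

We observe
\begin{equation}\label{M}
Y=\mu\one+X\beta^0+\eps\in\R^n,\qquad \beta^0=(\beta^0_1,\dots,\beta^0_g),\quad
\beta^0_j\in\R^p .
\end{equation}
The group size $p$ is fixed, while $g$, $X$, $\mu$ and $\beta^0$ may depend on $n$.
The matrix $X$ is deterministic, of full column rank $r=gp$. Its columns are
centred, which the unknown intercept $\mu$ permits. The significant groups form the
set $\A^0=\{j:\beta^0_j\ne0\}$.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm
and $\|\cdot\|$ for the operator norm. For a subspace $E\subset\R^n$, $K_E$ is the
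orthogonal projection on $E$ and $h(E)$ is its largest diagonal entry. Let $h$ be
this quantity for the column space of $X$, that is, the largest leverage. Put
\[
\varrho=(h\log n)^{1/2},\qquad M=\max\{2,\lceil\log(1/\varrho)\rceil\}.
\]
Since $h\ge1/n$, we have $\varrho\ge n^{-1/2}$ for $n\ge3$. Let
$\Omega=(X^tX)^{-1}$, with $p\times p$ blocks $\Omega_{jj'}$. For $u,b\in\R^r$ set
\[
\sigma(u)=(u^t\Omega u)^{1/2},\qquad T_j(b)=|\Omega_{jj}^{-1/2}b_j| .
\]
Finally, $\bar G(t)=\PP[\chi^2_p>t^2]$ for $t\ge0$, and the integer $m\ge1$ is the
number of replicates.

\subsection{Assumptions}

\begin{description}
\item[(B1)] The errors $\eps_1,\dots,\eps_n$ are exchangeable.
\item[(B2)] The errors are i.i.d.\ with an absolutely continuous density $f$ that
does not depend on $n$. The score $\phi=-f'/f$ satisfies
$\I=\E\phi(\eps_1)^2<\infty$.
\item[(B3)] $h\log n\to0$, $m\to\infty$ and $m\le\varrho^{-1/2}$.
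\item[(B4)] $h=O(n^{-b})$ for some $b>0$.
\item[(B5)] $g^{-2}\sum_{j,j'}
\|\Omega_{jj}^{-1/2}\Omega_{jj'}\Omega_{j'j'}^{-1/2}\|^2\to0$.
\end{description}
The finite-sample results use only (B1). Assumption (B2) allows Cauchy errors,
skewed errors and errors with no finite moment of any positive order. The condition
on $h$ in (B3) is within a logarithm of the condition $h\to0$ of Huber (1973) for
asymptotic normality of all least squares contrasts.

Suppose that the entries of $X$ are bounded, that the eigenvalues of $X^tX/n$ stay
between two positive constants, and that $g=O(n^c)$ with $c<1$. Then
$h=O(n^{c-1})$, so (B4) holds. The sum in (B5) is $O(g)$, so (B5) holds as soon as
$g\to\infty$.

\section{Finite-sample properties}\label{finite}

A \emph{fit} is a measurable rule that assigns to each subspace
$E\subset\one^\perp$ and each $y\in\R^n$ a vector $\mathcal F_E(y)\in E$ such that
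\begin{equation}\label{equi}
\mathcal F_E(y+v+c\one)=\mathcal F_E(y)+v\qquad(v\in E,\ c\in\R).
\end{equation}
It may use independent randomization. Least squares is a fit. So is the component
in $E$ of quantile regression with an intercept, if ties are resolved by taking the
centroid of the solution set.

Draw independent uniform permutation matrices $P_0,\dots,P_m$, independently of the
data. Let $E$ be the column space of $[P_0X,\dots,P_mX]$, and let $\mathcal R$ be
the event that $\dim E=(m+1)r$. On $\mathcal R$, define the estimator
$\widehat\beta$ and the \emph{replicates} $\Delta_1,\dots,\Delta_m$ by
\begin{equation}\label{def}
\mathcal F_E(P_0Y)=P_0X\widehat\beta+\sum_{k=1}^mP_kX\Delta_k .
\end{equation}
The unobserved error is denoted by $\Delta_0=\widehat\beta-\beta^0$. Outside
$\mathcal R$ we put $\widehat\beta=0$, select no group and take all critical values
to be infinite. Fix $\alpha\in(0,1)$.

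\paragraph{Confidence intervals.}
For a deterministic set $\mathcal U\subset\R^r$ containing a nonzero vector, let
\[
N_{\mathcal U}(b)=\sup_{u\in\mathcal U\setminus\{0\}}|u^tb|/\sigma(u).
\]
Let $\widehat t_{\mathcal U}$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of
$N_{\mathcal U}(\Delta_1),\dots,N_{\mathcal U}(\Delta_m),+\infty$.

\paragraph{Familywise selection.}
If $\mathcal U$ consists of the vectors supported on a single group, then
$N_{\mathcal U}=\max_jT_j$. Write $\widehat t$ for the corresponding critical value
and put $\widehat\A=\{j:T_j(\widehat\beta)>\widehat t\,\}$.

\paragraph{False discovery rate selection.}
Let $t_l=\bar G^{-1}(\alpha l/g)$ for $1\le l\le g$. For $0\le k\le m$ define
\[
C_k(t)=\#\{j:T_j(\Delta_k)>t\},\qquad
L_k(\lambda)=\min\Big\{1,\ \max_{l\le g}\frac{C_k(\lambda t_l)}l\Big\},
\]
and, with $\inf\emptyset=\infty$,
\[
\widehat\lambda=\inf\Big\{\lambda\ge0:\
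1+\sum_{k=1}^mL_k(\lambda)\le\alpha(m+1)\Big\}.
\]
Let $\widehat l$ be the largest $l$ such that at least $l$ groups satisfy
$T_j(\widehat\beta)>\widehat\lambda t_l$. Put
$\widehat{\mathcal B}=\{j:T_j(\widehat\beta)>\widehat\lambda t_{\widehat l}\}$,
which is taken to be empty if there is no such $l$. This is the rule of Benjamini
and Hochberg (1995) for a Gaussian model with noise standard deviation
$\widehat\lambda$.

\begin{theorem}\label{exact}
Under (B1), the following hold for every fit and all $n$, $m$, $X$, $\mu$,
$\beta^0$.
\begin{enumerate}
\item[(i)] If $\PP[\mathcal R]>0$, then $\widehat\beta-\beta^0,\Delta_1,\dots,
\Delta_m$ are exchangeable conditionally on $\mathcal R$. Their joint law does not
depend on $(\mu,\beta^0)$.
\item[(ii)] $\PP\big[\,|u^t(\widehat\beta-\beta^0)|\le\widehat t_{\mathcal U}\,
\sigma(u)\text{ for all }u\in\mathcal U\setminus\{0\}\,\big]\ge1-\alpha$.
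\item[(iii)] $\PP[\widehat\A\not\subset\A^0]\le\alpha$.
\item[(iv)] $\E\big[\#(\widehat{\mathcal B}\setminus\A^0)/
\max(1,\#\widehat{\mathcal B})\big]\le\alpha$.
\end{enumerate}
\end{theorem}

The output is trivial unless $m+1\ge1/\alpha$ and $(m+1)r<n$. Part (iv) places no
restriction on the correlations between groups. The intervals in (ii) are
simultaneous, so they remain valid for contrasts picked from $\mathcal U$ after
looking at the data, for example by the adaptive elastic net.

\section{Asymptotic properties}\label{asym}

From now on $\mathcal F$ is the fit of Section \ref{algo}, which does not involve
$f$. Let $t^*_{\mathcal U}$ be the $(1-\alpha)$-quantile of
$N_{\mathcal U}(\Omega^{1/2}G)$, where $G$ is standard normal in $\R^r$. It is the
exact critical value of least squares under standard normal errors.

\begin{theorem}\label{eff}
Assume (B2) and (B3), and fix $\alpha\in(0,1)$. Then $\PP[\mathcal R]\to1$, and the
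following hold for every sequence $(\mu,\beta^0)$.
\begin{enumerate}
\item[(i)] For every deterministic sequence $u\ne0$, with $a=X\Omega u/\sigma(u)$,
\[
\frac{u^t(\widehat\beta-\beta^0)}{\sigma(u)}
=\frac1\I\sum_{i=1}^na_i\phi(\eps_i)+o_\PP(1)
\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1/\I).
\]
\item[(ii)] Let $\mathcal U$ be a union of subspaces of bounded dimension. Suppose
that their number is bounded, or that it is $n^{O(1)}$ and (B4) holds. Then
$\widehat t_{\mathcal U}/t^*_{\mathcal U}\to\I^{-1/2}$ in probability.
\item[(iii)] If (B4) and (B5) also hold, then $\widehat\lambda\to\I^{-1/2}$ in
probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\mathcal U=\R u$ and reject $u^t\beta^0=0$ when the interval misses zero. This
test has level $\alpha$ for every $n$ and every exchangeable error law. By Theorem
\ref{eff}, its power at $u^t\beta^0=\pm\vartheta\sigma(u)$ tends to
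\[
\PP\big[\,|\mathcal N(\vartheta\sqrt\I,1)|>z_{1-\alpha/2}\,\big].
\]
Knowing $f$ would not improve on this. Indeed, the submodel $Y=\vartheta a+\eps$ has
$|a|=1$ and $|a|_\infty\to0$, so it is locally asymptotically normal with
information $\I$. The displayed value therefore bounds the limiting average power
at $\pm\vartheta$ of any level-$\alpha$ tests (van der Vaart, 1998, Chapters 7 and
15).
\end{remark}

For the oracle property we let the level decrease with $m$. Let $X_\A$ consist of
the columns in the groups of $\A$. Define $\widetilde\beta$ to be zero outside
$\widehat\A$ and
\[
\widetilde\beta_{\widehat\A}
=(X_{\widehat\A}^tX_{\widehat\A})^{-1}X_{\widehat\A}^tX\widehat\beta .
\]

\begin{theorem}\label{oracle}
Assume (B2)--(B4), take $\alpha=1/(m+1)$ and let $s=\#\A^0\ge1$. Suppose that, for
some fixed $\epsilon>0$,
\begin{equation}\label{signal}
\min_{j\in\A^0}T_j(\beta^0)\ge\frac{1+\epsilon}{\sqrt\I}
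\Big(\sqrt{2\log(gm)}+\sqrt{2\log s}\Big).
\end{equation}
Then $\PP[\widehat\A=\A^0]\to1$. Moreover, for every deterministic sequence
$u\in\R^{ps}\setminus\{0\}$,
\[
\frac{u^t(\widetilde\beta-\beta^0)_{\A^0}}
{\{u^t(X_{\A^0}^tX_{\A^0})^{-1}u\}^{1/2}}
\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1/\I).
\]
\end{theorem}

\begin{remark}
There is no sparsity condition on $s$. If $\log m=o(\log g)$ and $s\le g/2$, the
threshold in \eqref{signal} has the constant of the exact recovery boundary in the
Gaussian sequence model of variance $1/\I$ (Butucea et al., 2018).

If $\PP[\eps_1<0]=\tau$, then
$f(0)=\E[\phi(\eps_1)(\tau-1_{\{\eps_1<0\}})]$. The Cauchy--Schwarz inequality gives
$1/\I\le\tau(1-\tau)/f(0)^2$, and the right side is the variance in Ciuperca (2018).
For the standard normal and Cauchy errors of her simulations, the variance falls
from $\pi/2$ to $1$ and from $\pi^2/4$ to $2$, respectively.
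\end{remark}

\section{Algorithm}\label{algo}

We now define $\mathcal F_E(y)$. Let the columns of $U$ be an orthonormal basis of
$E$. The result does not depend on this choice.

\paragraph{Step 0: inner copies.}
Put $R_0=\Id$, draw independent uniform permutation matrices $R_1,\dots,R_M$, and
let $V=R_0E+\dots+R_ME$. Independently, draw $\lfloor n/2\rfloor$ disjoint ordered
pairs $(i,i')$ uniformly. Let $Dy$ be the vector of differences
$(y_i-y_{i'})/\sqrt2$. Check that
\begin{align}
\|U^tR_k^tR_lU\|\vee\|U^tR_kR_l^tU\|&\le1/(2M)&&(0\le k\ne l\le M),\label{G1}\\
|Dv|&\ge|v|/2&&(v\in V).\label{G2}
\end{align}
If either condition fails, return $K_Ey$.

\paragraph{Step 1: robust pilot.}
Let $\psi$ be the odd function with $\psi(x)=x$ on $[0,M]$ and
$\psi(x)=M(2-e^{1-x/M})$ for $x>M$. Thus $|\psi|\le2M$, $0<\psi'\le1$, and $\psi'$
is $(1/M)$-Lipschitz. With $\rho(x)=\int_0^x\psi$, let $\delta(y)$ be the unique
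minimizer over $v\in V$ of $\sum_l\rho\big((Dy-Dv)_l\big)$.

\paragraph{Step 2: estimated score.}
Let $\bb(x)=\big(\cos(kx/M),\sin(kx/M)\big)_{1\le k\le M^2}$. For a probability
measure $\nu$ on $\R$, put
\[
\gamma(\nu)=\int\bb'\,d\nu,\quad \Sigma(\nu)=\Id+\Cov_\nu(\bb),\quad
J(\nu)=\gamma^t\Sigma^{-1}\gamma,\quad
\cc(\nu)=\frac{\Sigma^{-1}\gamma}{\max(J,1/M)} .
\]
Let $\widehat\nu$ be the empirical law of the residuals $y_i-\delta_i(y)$. Define
$\Psi(y)\in\R^n$ by
\[
\Psi_i(y)=\delta_i(y)+\cc(\widehat\nu)^t\,\bb\big(y_i-\delta_i(y)\big).
\]
This is a one-step correction, with the score estimated by integration by parts as
in Cox (1985).

\paragraph{Step 3: removal of the bias.}
With $\bar R=M^{-1}\sum_{k=1}^MR_k$, return
\begin{equation}\label{fit}
\mathcal F_E(y)=U(\Id-U^t\bar RU)^{-1}U^t
\Big\{\Psi(y)-\frac1M\sum_{k=1}^M\Psi(R_ky)\Big\}.
\end{equation}
The inverse exists by \eqref{G1}. The same $V$ and $D$ are used in all $M+1$ terms.
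Consequently $\Psi(\eps)$ and $\Psi(R_k\eps)$ have the same law, and their biases
cancel.

Let us check \eqref{equi}. A translation of the argument acts on $\bb$ by an
orthogonal matrix, and the same translation of $\nu$ acts on $\cc(\nu)$ by that
matrix. Hence $\Psi(y+v+c\one)=\Psi(y)+v$ for $v\in V$. Adding $Ub+c\one$ to $y$
therefore adds $(\Id-\bar R)Ub$ to the braces in \eqref{fit}, and adds $Ub$ to
$\mathcal F_E(y)$.

\begin{remark}
The computation consists of $M+1$ smooth convex minimizations and linear algebra.
The tuning is chosen for the proofs, and we make no claim about power in small
samples. Theorem \ref{exact} remains true for any other tuning that preserves
\eqref{equi}. The intercept, heteroscedastic errors and the case $r\ge n$ are not
covered.
\end{remark}

\section{Proofs}\label{proofs}

We use the following known results. Here $c$ and $C$ are absolute constants, and
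$\|\cdot\|_q$ is the $L^q$ norm.
\begin{description}
\item[(T1)] (Mackey et al., 2014, Corollary 10.3.) Let $(A_{ij})_{i,j\le N}$ be
symmetric $d\times d$ matrices with sum zero and norms at most $R$. Put
$v=N^{-1}\|\sum_{i,j}A_{ij}^2\|$. For a uniform permutation $\pi$,
$\PP[\|\sum_iA_{i\pi(i)}\|\ge t]\le2d\exp\{-ct^2/(v+Rt)\}$.
\item[(T2)] (Tropp, 2012.) Let $S$ be a sum of independent positive semidefinite
$d\times d$ matrices of norms at most $R$, with $\|\E S\|\le v\le t$. Then
$\PP[\|S\|\ge t]\le d(ev/t)^{t/R}$.
\item[(T3)] (Boucheron, Lugosi and Massart, 2013, Chapter 5.) Let $S$ be a function
of independent uniform signs, and let $S^{(l)}$ be its value when sign $l$ is
flipped. If $\sum_l(S-S^{(l)})^2\le v$ everywhere, then
$\PP[|S-\E S|>t]\le2e^{-ct^2/v}$.
\item[(T4)] (Ibid., Chapter 15.) Let $S$ be a bounded function of independent
variables, and let $S^{(j)}$ be its value when variable $j$ is replaced by an
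independent copy. For $q\ge2$,
$\|S-\E S\|_q\le C\sqrt q\,\big\|(\sum_j|S-S^{(j)}|^2)^{1/2}\big\|_q$.
\item[(T5)] (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Let $S$ be
a sum of $n$ independent centred vectors in $\R^d$ with coordinates bounded by $B$.
Suppose each coordinate of $S$ has variance in $[1/2,2]$. The probabilities that
$S$ and a centred Gaussian vector with the same covariance assign to any rectangle
differ by at most $C\{B^2\log^7(dn)\}^{1/6}$.
\item[(T6)] (Lata{\l}a and Oleszkiewicz, 1999.) Let $N$ be a seminorm and $G$ a
standard normal vector with $\PP[N(G)\le t]=\PP[|G_1|\le z]$. Then
$\PP[N(G)\le xt]\ge\PP[|G_1|\le xz]$ for $x\ge1$. The reverse inequality holds for
$0\le x\le1$.
\end{description}
We also use the Schur test: the squared operator norm of a matrix is at most the
product of its largest absolute row sum and its largest absolute column sum.

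\subsection{Proof of Theorem \ref{exact}}

(i) By \eqref{equi} and \eqref{def}, on $\mathcal R$,
\begin{equation}\label{rep}
\sum_{k=0}^mP_kX\Delta_k=\mathcal F_E(P_0\eps).
\end{equation}
By (B1), the conditional law of $P_0\eps$ given $(P_0,\dots,P_m)$ is the law of
$\eps$. So $P_0\eps$ is independent of this list. Keep the vector $P_0\eps$ and the
randomization of the fit fixed, and reorder the list. This preserves the joint law,
the space $E$, the event $\mathcal R$ and the right side of \eqref{rep}. It
reorders $\Delta_0,\dots,\Delta_m$ in the same way. This proves exchangeability, and
\eqref{rep} does not involve $(\mu,\beta^0)$.

No error is made outside $\mathcal R$, so we condition on $\mathcal R$ from now on.

(ii) Let $k^*=\lceil(1-\alpha)(m+1)\rceil$. Coverage fails only if
$N_{\mathcal U}(\Delta_0)$ strictly exceeds at least $k^*$ of the other $m$ values.
At most $m+1-k^*$ of the $m+1$ values can have this property. By (i), its
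probability is at most $\alpha$.

(iii) For $j\notin\A^0$ we have $T_j(\widehat\beta)=T_j(\Delta_0)$, so (ii) applies.

(iv) If $\widehat{\mathcal B}$ is not empty, it has at least $\widehat l$ elements,
of which at most $C_0(\widehat\lambda t_{\widehat l})$ lie outside $\A^0$. The false
discovery proportion is thus at most $L_0(\widehat\lambda)$.

Each $L_k$ is nonincreasing, right-continuous and eventually zero. Let $\lambda'$ be
the smallest $\lambda\ge0$ with $\sum_{k=0}^mL_k(\lambda)\le\alpha(m+1)$. It is a
symmetric function of $\Delta_0,\dots,\Delta_m$, and $\lambda'\le\widehat\lambda$
because $L_0\le1$. Therefore
\[
\E L_0(\widehat\lambda)\le\E L_0(\lambda')
=\frac1{m+1}\,\E\sum_{k=0}^mL_k(\lambda')\le\alpha.\tag*{$\blacksquare$}
\]

\subsection{Geometry of the permuted copies}

In the rest of the paper (B2) and (B3) hold and $n$ is large. Then $M\to\infty$, and
$M^C\varrho^\kappa\to0$ for all fixed $C,\kappa>0$. We write $x\lesssim y$ for
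$x\le M^Cy$, where $C$ may depend on a fixed moment order $q$.

Let $U_0=X\Omega^{1/2}$ and $\mathbb U=[P_0U_0,\dots,P_mU_0]$.

\begin{lemma}\label{geom}
With probability tending to one, \eqref{G1} and \eqref{G2} hold and
\begin{equation}\label{G3}
\|\mathbb U^t\mathbb U-\Id\|\le C\sqrt\varrho,\qquad
h(E)\log n\le\varrho,\qquad h(V)\log n\le2(M+1)\varrho .
\end{equation}
In particular $\PP[\mathcal R]\to1$.
\end{lemma}

\begin{proof}
Let $(x_i)_{i\le N}$ and $(y_i)_{i\le N}$ be vectors of dimension at most $n$, with
squared norms at most $\kappa\le1/\log n$. Suppose $\sum x_ix_i^t\preceq\Id$ and
$\sum y_iy_i^t\preceq\Id$, and let $\bar x$, $\bar y$ be the means. Apply (T1) to
the symmetric dilations of $(x_i-\bar x)y_j^t$, for which $R\le2\kappa$ and
$v\le\kappa$. With probability at least $1-n^{-3}$,
\begin{equation}\label{perm}
\Big\|\sum_ix_iy_{\pi(i)}^t-N\bar x\bar y^t\Big\|\le C\sqrt{\kappa\log n}.
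\end{equation}

The rows of $U_0$ have mean zero, and $P_k^tP_l$ is uniform for $k\ne l$. Also
$m\le n^{1/4}$. So, with probability tending to one, all off-diagonal blocks of
$\mathbb U^t\mathbb U$ have norm at most $C\varrho$. This gives the first bound in
\eqref{G3}. It follows that $h(E)\le2(m+1)h$, which gives the second.

Given $E$, the same argument bounds the norms in \eqref{G1} by
$C\sqrt\varrho\le1/(2M)$. The Gram matrix of $[R_0U,\dots,R_MU]$ is then at least
$\Id/2$, so $h(V)\le2(M+1)h(E)$.

For \eqref{G2}, take the rows of an orthonormal basis matrix of $V$. Let $x_i$ and
$y_i$ be the rows indexed by the first and second members of the
$N=\lfloor n/2\rfloor$ pairs. Given these two index sets, the matching $\pi$ between
them is uniform. At most one row is unpaired, so for unit $v\in V$,
\[
|Dv|^2\ge\tfrac12\{1-h(V)\}-\Big\|\sum_ix_iy_{\pi(i)}^t\Big\| .
\]
The $x_i$ are sampled without replacement from rows of mean zero. Hence
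$\E[N|\bar x|^2]\le h(V)$, while $N|\bar y|^2\le1$. By \eqref{perm}, the last norm
tends to zero in probability.
\end{proof}

From now on we condition on an arbitrary sequence of outcomes of the permutations
and the pairing that satisfy Lemma \ref{geom}. All bounds are uniform over such
outcomes.

\subsection{Stability of the pilot}

Choose a basis matrix $W$ of $V$ such that $Z=DW$ has orthonormal columns. By
\eqref{G2}, $\|W\|\le2$. The rows $w_i$ of $W$ and $z_l$ of $Z$ have squared norms
at most $\bar h=8h(V)$. Put
\[
\omega=M^2(\bar h\log n)^{1/2}\lesssim\sqrt\varrho .
\]
The coordinates of $e=D\eps$ are i.i.d.\ and symmetric. We have
$\delta(\eps)=W\theta$, where $\theta$ is the unique solution of
$\sum_lz_l\psi(e_l-z_l^t\theta)=0$. Let $\mathcal S=\{l:|e_l|\le M/2\}$.

\begin{lemma}\label{stab}
Suppose $\sum_{l\in\mathcal S}z_lz_l^t\succeq\Id/2$, and let each $\psi_l$ be $\psi$
or the identity. Suppose that vectors $\vartheta,d_1,d_2,\dots$ satisfy
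\begin{equation}\label{pert}
\sum_lz_l\big\{\psi_l(e_l-z_l^t\vartheta)
-\psi_l(e_l-z_l^t\vartheta-z_l^td_j)\big\}=c_jz_{l(j)},\qquad|c_j|\le4M,
\end{equation}
where each index occurs at most twice as $l(j)$. Suppose also that, for
$l\in\mathcal S$, $\psi_l'=1$ on the closed interval between its two arguments in
\eqref{pert}. Then $|d_j|\le8M\bar h^{1/2}$, and the matrix $\mathbf d$ with columns
$d_j$ satisfies $\|\mathbf d\|\le12M$.
\end{lemma}

\begin{proof}
Take the inner product of \eqref{pert} with $d_j$. Monotonicity gives
$|d_j|^2/2\le4M\bar h^{1/2}|d_j|$, which is the first claim.

Let $H=\sum_l\psi_l'(e_l-z_l^t\vartheta)z_lz_l^t\succeq\Id/2$, and let $\mathbf C$
have columns $c_jz_{l(j)}$, so that $\|\mathbf C\|\le4\sqrt2M$. Taylor's formula
gives
\[
H\mathbf d=\mathbf C+Z^t\Gamma,\qquad|\Gamma_{lj}|\le(z_l^td_j)^2/(2M).
\]
The absolute column sums of $\Gamma$ are at most $32M\bar h$. Its absolute row sums
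are at most $\bar h\|\mathbf d\|^2/(2M)$. By the Schur test,
$\|\Gamma\|\le4\bar h\|\mathbf d\|$. Thus
$\|\mathbf d\|\le8\sqrt2M+8\bar h\|\mathbf d\|$, and $\bar h\to0$.
\end{proof}

\begin{lemma}\label{good}
Let $\mathcal G$ be the event that $\sum_{l\in\mathcal S}z_lz_l^t\succeq\Id/2$ and
$|\delta(\eps)|_\infty\le\omega$. For every fixed $A$, we have
$\PP[\mathcal G^c]\le n^{-A}$ for large $n$.
\end{lemma}

\begin{proof}
Apply (T2) to $\sum_{l\notin\mathcal S}z_lz_l^t$, with $t=1/2$, $R=\bar h$ and
$v=\PP[|e_1|>M/2]\to0$. Since $\bar h\log n\to0$, the first condition fails with
probability smaller than any fixed power of $1/n$.

Condition on magnitudes $(|e_l|)$ satisfying the first condition. The signs remain
independent and uniform. Let $\psi_l$ be the identity for $l\in\mathcal S$ and
$\psi$ otherwise. By strong convexity, the equation
$\sum_lz_l\psi_l(e_l-z_l^t\vartheta)=0$ has a unique solution $\vartheta$. It is an
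odd function of the signs, so it has mean zero.

The changes in $\vartheta$ caused by single sign flips satisfy \eqref{pert}. By
Lemma \ref{stab}, (T3) applies to $w_i^t\vartheta$ with $v=144M^2\bar h$. Hence
$|W\vartheta|_\infty\le\omega$, except with probability $2n\exp(-c'M^2\log n)$ for
an absolute $c'>0$. In that case $|z_l^t\vartheta|\le\sqrt2\,\omega\le M/2$ for all
$l$. So $\vartheta$ also solves the original equation, and $\vartheta=\theta$.
\end{proof}

Put $\delta^*=\delta(\eps)1_{\mathcal G}$. This is a bounded odd function of $e$, so
$\E\delta^*=0$.

\begin{lemma}\label{conc}
Let $\varphi(x)=\exp(\mathrm itx)$ with $|t|\le2M$, and let $a\in\R^n$ be a unit
vector. Put $\varphi_1=\E\varphi'(\eps_1)$ and
\[
S=\sum_ia_i\{\varphi(\eps_i-\delta_i^*)-\varphi(\eps_i)+\varphi_1\delta_i^*\}.
\]
Then $|S|\lesssim\sqrt{n\varrho}$. For each fixed $q\ge2$,
\[
\|S-\E S\|_q\lesssim\sqrt\varrho,\qquad\|a^t\delta^*\|_q\lesssim1 .
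\]
\end{lemma}

\begin{proof}
Write $Q(x,d)=\varphi(x-d)-\varphi(x)+\varphi_1d$. The bound $|Q(x,d)|\le4M|d|$
gives the first claim.

For the others we use (T4). A superscript $(j)$ means that $\eps_j$ is replaced by
an independent copy $\eps_j'$. Both $S$ and $a^t\delta^*$ are bounded by $\sqrt n$.
By Lemma \ref{good}, we may therefore restrict the right side of (T4) to the event
that $\mathcal G$ holds for $\eps$ and for all $\eps^{(j)}$. The cost is smaller
than any fixed power of $1/n$.

On that event, Lemma \ref{stab} applies with $\psi_l=\psi$, $\vartheta=\theta$ and
$d_j=\theta^{(j)}-\theta$. The matrix $\Theta=W\mathbf d$ has entries
$\Theta_{ij}=\delta_i^{(j)}-\delta_i$, and $\|\Theta\|\le24M$. This proves
$\|a^t\delta^*\|_q\lesssim1$.

The columns of $\Theta$ lie in $V$. Its rows and columns have norms at most
$16M\bar h^{1/2}$. By the Schur test, the matrix $(\Theta_{ij}^2)$ has norm at most
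$256M^2\bar h$. Put
\[
v_i=a_i\{\varphi_1-\varphi'(\eps_i)\},\qquad
v_i'=a_i\{\varphi'(\eps_i)-\varphi'(\eps_i-\delta_i)\}.
\]
Expanding $Q$ in its second argument gives
\begin{align*}
S^{(j)}-S={}&a_j\{Q(\eps_j',\delta_j^{(j)})-Q(\eps_j,\delta_j^{(j)})\}
+(\Theta^tv)_j+(\Theta^tv')_j\\
&+O\Big(M^2\sum_i|a_i|\Theta_{ij}^2\Big).
\end{align*}
As vectors indexed by $j$, the four terms have Euclidean norms at most
\[
8M\omega,\qquad24M|K_Vv|,\qquad96M^3\omega,\qquad CM^4\bar h .
\]
It remains to bound $K_Vv$. It is a sum of independent centred vectors with norms
at most $4M|a_i|\bar h^{1/2}$. Its second moment and (T4) give
$\big\||K_Vv|\big\|_q\lesssim\bar h^{1/2}\lesssim\sqrt\varrho$.
\end{proof}

\subsection{Joint expansion of the estimator and the replicates}

Let $F$ be the error law. Put $\cc_0=\cc(F)$ and
$\xi(x)=\cc_0^t\{\bb(x)-\E\bb(\eps_1)\}$. We apply $\xi$ to vectors coordinatewise.

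\begin{lemma}\label{score}
We have $\sup|\xi|\lesssim1$ and $\E\{\xi(\eps_1)-\phi(\eps_1)/\I\}^2\to0$. For
large $n$, $\cc_0^t\gamma(F)=1$.
\end{lemma}

\begin{proof}
The first claim follows from $\Sigma\succeq\Id$. Integration by parts gives
$\E\phi(\eps_1)=0$ and $\gamma(F)=\E[\bb(\eps_1)\phi(\eps_1)]$. Thus, for every
vector $\mathbf v$,
\[
2\mathbf v^t\gamma(F)-\mathbf v^t\Sigma(F)\mathbf v
=\I-\Var_F(\mathbf v^t\bb-\phi)-|\mathbf v|^2 .
\]
The maximum is $J(F)$, attained at $\mathbf v^*=\Sigma(F)^{-1}\gamma(F)$.

Let $\chi$ be smooth and compactly supported. Consider the Fourier series of its
$2\pi M$-periodization, restricted to frequencies $k/M$ with $1\le|k|\le M^2$. Its
coefficients are $\widehat\chi(k/M)/(2\pi M)$, and $\widehat\chi$ decays rapidly. So
the series converges boundedly and pointwise to $\chi$, and the sum of its squared
coefficients is $O(1/M)$. Such functions $\chi$ are dense in $L^2(F)$. It follows
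that $J(F)\to\I>0$ and $\Var_F(\mathbf v^{*t}\bb-\phi)\to0$. For large $n$ we have
$\cc_0=\mathbf v^*/J(F)$, which gives the remaining claims.
\end{proof}

\begin{lemma}\label{onestep}
For each unit vector $a\perp\one$ there is a deterministic number $B(a)$ such that,
for every fixed $A$ and all large $n$, uniformly in $a$,
\[
\PP\big[\,|a^t\Psi(\eps)-B(a)-a^t\xi(\eps)|>\varrho^{2/5}\,\big]\le\varrho^A .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{good} and $\varrho\ge n^{-1/2}$, we may replace $\delta$ by $\delta^*$
in the definitions of $\widehat\nu$ and $\Psi$.

The entries of $\gamma(\nu)$ and $\Sigma(\nu)$ are polynomials of degree at most two
in the values of the characteristic function of $\nu$ at $k/M$, $|k|\le2M^2$. Since
$\Sigma\succeq\Id$ and the denominator of $\cc$ is at least $1/M$,
\[
|\cc(\nu)-\cc(\nu')|\lesssim\max_{|k|\le2M^2}
\Big|\int e^{\mathrm ikx/M}\,d(\nu-\nu')(x)\Big| .
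\]
Let $\bar\cc=\cc(\E\widehat\nu)$. Lemma \ref{conc} with the vector $\one/\sqrt n$
shows that these values for $\widehat\nu$ have centred $L^q$ norms
$\lesssim n^{-1/2}$. Their means differ from the values for $F$ by at most
$2M\omega$. Hence
\begin{equation}\label{coef}
\|\cc(\widehat\nu)-\bar\cc\|_q\lesssim n^{-1/2},\qquad
|\bar\cc-\cc_0|\lesssim\sqrt\varrho .
\end{equation}

Put $\mathbf B=\sum_ia_i\bb(\eps_i-\delta_i^*)$. Lemma \ref{conc} and $\sum_ia_i=0$
give $|\E\mathbf B|\lesssim\sqrt{n\varrho}$ and
\begin{equation}\label{Bexp}
\Big\|\mathbf B-\E\mathbf B-\sum_ia_i\bb(\eps_i)+\gamma(F)\,a^t\delta^*\Big\|_q
\lesssim\sqrt\varrho .
\end{equation}
In particular $\|\mathbf B-\E\mathbf B\|_q\lesssim1$ and
$\|\mathbf B\|_q\lesssim\sqrt{n\varrho}$. With $B(a)=\bar\cc^t\E\mathbf B$,
\begin{align*}
a^t\Psi(\eps)-B(a)={}&a^t\delta^*+\cc_0^t(\mathbf B-\E\mathbf B)\\
&+(\bar\cc-\cc_0)^t(\mathbf B-\E\mathbf B)+\{\cc(\widehat\nu)-\bar\cc\}^t\mathbf B .
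\end{align*}
By \eqref{coef} and H\"older's inequality, the second line has $L^q$ norm
$\lesssim\sqrt\varrho$. By \eqref{Bexp} and $\cc_0^t\gamma(F)=1$, the first line
equals $a^t\xi(\eps)$ up to an error of the same order. Markov's inequality with a
large fixed $q$ completes the proof.
\end{proof}

The number $B(a)$ need not be small, but it cancels in \eqref{fit}. Put
$\eta_k=\Omega^{-1/2}\Delta_k$, and stack these vectors into
$\eta=(\eta_0,\dots,\eta_m)$.

\begin{proposition}\label{joint}
There is an $n\times(m+1)r$ matrix $\Lambda$, depending only on the design and the
permutations, such that $\|\Lambda-\mathbb U\|\to0$ and the following holds. For
every fixed $A$, all large $n$ and all unit vectors $v$,
\[
|\Lambda v|_\infty\le\sqrt\varrho,\qquad
\PP\big[\,|v^t\eta-(\Lambda v)^t\xi(P_0\eps)|>\varrho^{1/3}\,\big]\le\varrho^A .
\]
\end{proposition}

\begin{proof}
By \eqref{rep}, $v^t\eta=a^t\mathcal F_E(P_0\eps)$ with
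$a=\mathbb U(\mathbb U^t\mathbb U)^{-1}v\in E$. Define
\[
\widetilde a=U(\Id-U^t\bar R^tU)^{-1}U^ta,\qquad
\Lambda v=(\Id-\bar R^t)\widetilde a .
\]
By \eqref{G3} and \eqref{G1},
\[
|a-\mathbb Uv|\le C\sqrt\varrho,\qquad|\widetilde a-a|\le|a|/M,\qquad
|\bar R^t\widetilde a|^2\le\frac3{2M}|\widetilde a|^2 .
\]
Thus $\|\Lambda-\mathbb U\|\to0$ and $|\widetilde a|\le2$. Since
$\widetilde a\in E$, we also have
$|\Lambda v|_\infty\le2|\widetilde a|_\infty\le4h(E)^{1/2}\le\sqrt\varrho$.

By \eqref{fit},
\[
v^t\eta=\widetilde a^t\Psi(P_0\eps)
-\frac1M\sum_{k=1}^M\widetilde a^t\Psi(R_kP_0\eps).
\]
Each of the $M+1$ arguments of $\Psi$ has the law of $\eps$. Apply Lemma
\ref{onestep} to each, with the same vector $\widetilde a/|\widetilde a|$. The
deterministic terms cancel exactly, and the linear terms sum to
$(\Lambda v)^t\xi(P_0\eps)$. The remainder is at most $4\varrho^{2/5}$, except with
probability $(M+1)\varrho^{A+1}\le\varrho^A$.
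\end{proof}

We record two consequences. First, the vector
\begin{equation}\label{zeta}
\zeta=\sqrt\I\,\Lambda^t\xi(P_0\eps)\quad\text{satisfies}\quad
\|\Cov(\zeta)-\Id\|\to0 .
\end{equation}
Every unit contrast of $\zeta$ is a sum of independent centred terms bounded by
$M^C\sqrt\varrho\to0$. So the Lindeberg theorem applies to any bounded number of
unit contrasts of $\zeta$, and hence of $\sqrt\I\,\eta$.

Second, $T_j(\Delta_k)=|A_j^t\eta_k|$, where $A_j$ is the $j$th block of columns of
$\Omega^{1/2}$ multiplied on the right by $\Omega_{jj}^{-1/2}$. The columns of $A_j$
are orthonormal. Assume (B4), and fix $\kappa\in(0,1)$ and $A>0$. Then there is a
constant $C$ such that, for large $n$ and all $j,k$,
\begin{equation}\label{tail}
\PP\big[\sqrt\I\,T_j(\Delta_k)>t\big]\le Ce^{-(1-\kappa)t^2/2},\qquad
0\le t\le A\sqrt{\log n}.
\end{equation}
This is trivial for $t\le1$. For $t\ge1$, take a sufficiently fine fixed net of the
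unit sphere of $\R^p$, and apply Bernstein's inequality to the corresponding
contrasts of $\zeta$, using $tM^C\sqrt\varrho\to0$. Under (B4), the exceptional
probability in Proposition \ref{joint} is smaller than any fixed power of $1/n$.

\subsection{Proof of Theorem \ref{eff}}

(i) Apply Proposition \ref{joint} with $v=(\Omega^{1/2}u/\sigma(u),0,\dots,0)$. Then
$\mathbb Uv=P_0a$, where $a=X\Omega u/\sigma(u)$. Since $\|\Lambda-\mathbb U\|\to0$
and $\Var\xi(\eps_1)$ is bounded,
\[
u^t\Delta_0/\sigma(u)=a^t\xi(\eps)+o_\PP(1).
\]
By Lemma \ref{score}, $\xi$ may be replaced by $\phi/\I$. The limit follows from the
Lindeberg theorem, since $|a|=1$ and $|a|_\infty\le\sqrt h$.

\medskip
(ii) The vectors $\Omega^{1/2}u/\sigma(u)$, $u\in\mathcal U\setminus\{0\}$, form a
union of unit spheres of bounded dimension. Replacing each sphere by a $\kappa$-net
multiplies each of $\widehat t_{\mathcal U}$ and $t^*_{\mathcal U}$ by a factor in
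$[1-\kappa,1]$. As $\kappa>0$ is arbitrary, it suffices to treat a seminorm
$N(x)=\max_{v\in\mathcal V}|v^tx|$, where $\mathcal V$ is a finite set of unit
vectors. Its cardinality is bounded in the first case and is $n^{O(1)}$ in the
second.

Let $t^*$ be the $(1-\alpha)$-quantile of $N(G)$. We have
$t^*\ge z_{1-\alpha/2}>0$ and $\Var N(G)\le1$. By Chebyshev's inequality,
$\E N(G)\le C_\alpha t^*$.

Take any sequence of pairs $k\ne l$, and let $\Gamma$ be the covariance of the
blocks $(\zeta_k,\zeta_l)$ of $\zeta$. We make three comparisons.
\begin{itemize}
\item By Proposition \ref{joint} and a union bound,
$N(\sqrt\I\,\eta_k-\zeta_k)=o_\PP(1)$, and likewise for $l$.
\item The joint distribution function of $(N(\zeta_k),N(\zeta_l))$ changes by
$o(1)$, uniformly, when $(\zeta_k,\zeta_l)$ is replaced by $\Gamma^{1/2}(G,G')$,
where $G'$ is an independent copy of $G$. In the first case this follows from the
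Lindeberg theorem along subsequences. In the second it follows from (T5).
\item By the Sudakov--Fernique inequality and \eqref{zeta}, each block of
$(\Gamma^{1/2}-\Id)(G,G')$ has expected seminorm at most
$\|\Gamma^{1/2}-\Id\|\,\E N(G)=o(t^*)$.
\end{itemize}
Let $\chi$ be bounded, monotone and Lipschitz. The comparisons show that the
variables $\chi(\sqrt\I\,N(\eta_k)/t^*)$ have means $\E\chi(N(G)/t^*)+o(1)$ and
pairwise covariances $o(1)$, uniformly in the indices. Since $m\to\infty$,
\[
\frac1m\sum_{k=1}^m\chi\big(\sqrt\I\,N(\eta_k)/t^*\big)
=\E\chi\big(N(G)/t^*\big)+o_\PP(1).
\]
By (T6), for each $\kappa\in(0,1/2)$ there is $c_\kappa>0$, independent of $n$, with
\[
\PP[N(G)\le(1-\kappa)t^*]\le1-\alpha-c_\kappa,\qquad
\PP[N(G)\le(1+\kappa)t^*]\ge1-\alpha+c_\kappa .
\]
Take $\chi$ decreasing linearly from $1$ to $0$, first on $[1-2\kappa,1-\kappa]$ and
then on $[1+\kappa,1+2\kappa]$. It follows that
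$\sqrt\I\,\widehat t_{\mathcal U}/t^*\in[1-2\kappa,1+2\kappa]$ with probability
tending to one.

\medskip
(iii) All statements below are uniform in $k$. The matrices $A_j^tA_{j'}$ are those
appearing in (B5). Their norms are therefore $o(1)$, except for a vanishing
fraction of the pairs $(j,j')$. Apply the Lindeberg theorem in dimensions $p$ and
$2p$. For fixed $t$, it shows that $C_k(t)/g$ has mean $\bar G(\sqrt\I\,t)+o(1)$ and
variance $o(1)$. By monotonicity,
\begin{equation}\label{lln}
\sup_{t\ge0}\big|C_k(t)/g-\bar G(\sqrt\I\,t)\big|=o_\PP(1).
\end{equation}

Fix $\epsilon\in(0,1)$ and put $\lambda_\pm=(1\pm\epsilon)/\sqrt\I$. We have
$t_l=O(\sqrt{\log n})$ and $\bar G(t)\ge c_\epsilon e^{-(1+\epsilon/2)t^2/2}$. So
\eqref{tail} gives
\[
\E C_k(\lambda_+t_l)\le Cg\,e^{-(1+\epsilon)t_l^2/2}\le C'g\,(l/g)^{1+\epsilon/3}.
\]
If $l\le2^i<2l$, then $C_k(\lambda_+t_l)/l\le2C_k(\lambda_+t_{2^i})/2^i$. Summing
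over powers of two, we obtain for $0<\kappa\le1/2$
\begin{equation}\label{small}
\E\max_{l\le\kappa g}C_k(\lambda_+t_l)/l\le C''\kappa^{\epsilon/3},
\end{equation}
with $C''$ independent of $\kappa$.

Since $t_g=\bar G^{-1}(\alpha)>0$, the number
$\vartheta=\sup_{t\ge t_g}\bar G((1+\epsilon)t)/\bar G(t)$ is less than one. By
\eqref{lln},
\[
\max_{l>\kappa g}C_k(\lambda_+t_l)/l\le\alpha\vartheta+o_\PP(1).
\]
Combine this with \eqref{small} and $L_k\le1$, and let $\kappa\to0$. We get
$\E(L_k(\lambda_+)-\alpha\vartheta)_+\to0$. Hence
\[
\frac1{m+1}\Big\{1+\sum_{k=1}^mL_k(\lambda_+)\Big\}\le\alpha\vartheta+o_\PP(1),
\]
so $\PP[\widehat\lambda\le\lambda_+]\to1$.

In the other direction, $L_k(\lambda_-)\ge C_k(\lambda_-t_g)/g$. By \eqref{lln},
this lower bound converges in $L^1$ to $\bar G((1-\epsilon)t_g)>\alpha$. So
$\PP[\widehat\lambda\ge\lambda_-]\to1$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{oracle}}

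By Theorem \ref{exact}(iii), $\PP[\widehat\A\not\subset\A^0]\le1/(m+1)\to0$. At this
level, $\widehat t=\max_{1\le k\le m}\max_jT_j(\Delta_k)$.

Put $x=\sqrt{2\log(gm)}\to\infty$ and $y=\sqrt{2\log s}$. Both are
$O(\sqrt{\log n})$. Use \eqref{tail} with $(1-\kappa)(1+\epsilon/3)^2>1$, together
with union bounds. With probability tending to one,
\[
\sqrt\I\,\widehat t\le(1+\epsilon/3)x,\qquad
\sqrt\I\max_{j\in\A^0}T_j(\Delta_0)\le(1+\epsilon/3)y+\epsilon x/3 .
\]
On this event, \eqref{signal} gives
$T_j(\widehat\beta)\ge T_j(\beta^0)-T_j(\Delta_0)>\widehat t$ for every $j\in\A^0$.
Thus $\PP[\widehat\A=\A^0]\to1$.

When $\widehat\A=\A^0$, we have $u^t(\widetilde\beta-\beta^0)_{\A^0}=u'^t\Delta_0$,
where
\[
u'=X^tX_{\A^0}(X_{\A^0}^tX_{\A^0})^{-1}u,\qquad
\sigma(u')^2=u^t(X_{\A^0}^tX_{\A^0})^{-1}u .
\]
Theorem \ref{eff}(i), applied to $u'$, gives the limit law. \hfill$\blacksquare$

\section*{References}
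\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angelopoulos, A.N., Bates, S., Fisch, A., Lei, L., Schuster, T. (2024). Conformal
risk control. \emph{ICLR}.

Barber, R.F., Cand\`es, E.J. (2015). Controlling the false discovery rate via
knockoffs. \emph{Ann. Statist.} 43.

Benjamini, Y., Hochberg, Y. (1995). Controlling the false discovery rate: a
practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.

Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.

Boucheron, S., Lugosi, G., Massart, P. (2013). \emph{Concentration Inequalities}.
Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B. (2018). Variable selection
with Hamming loss. \emph{Ann. Statist.} 46.

Cand\`es, E., Fan, Y., Janson, L., Lv, J. (2018). Panning for gold: `model-X'
knockoffs for high dimensional controlled variable selection.
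\emph{J. R. Stat. Soc. B} 80.

Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and
bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Ciuperca, G. (2018). Adaptive elastic-net selection in a quantile model with
diverging number of variable groups. arXiv:1805.06364.

Cox, D.D. (1985). A penalty method for nonparametric estimation of the logarithmic
derivative of a density function. \emph{Ann. Inst. Statist. Math.} 37.

Dai, R., Barber, R.F. (2016). The knockoff filter for FDR control in group-sparse
and multitask regression. \emph{ICML}.

Feng, O.Y., Kao, Y.-C., Xu, M., Samworth, R.J. (2024). Optimal convex
$M$-estimation via score matching. arXiv:2403.16688.

Fithian, W., Lei, L. (2022). Conditional calibration for false discovery rate
control under dependence. \emph{Ann. Statist.} 50.

Guan, L. (2024). A conformal test of linear models via permutation-augmented
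regressions. \emph{Ann. Statist.} 52.

H\'ajek, J. (1962). Asymptotically most powerful rank-order tests.
\emph{Ann. Math. Statist.} 33.

He, X., Pan, X., Tan, K.M., Zhou, W.-X. (2023). Smoothed quantile regression with
large-scale inference. \emph{J. Econometrics} 232.

He, X., Shao, Q.-M. (2000). On parameters of increasing dimensions.
\emph{J. Multivariate Anal.} 73.

Hilbert, T., MacEachern, S., Zhang, Y. (2024). Robust distribution-free tests for
the linear model. Preprint.

Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo.
\emph{Ann. Statist.} 1.

Koul, H.L., Susarla, V. (1983). Adaptive estimation in linear regression.
\emph{Statist. Decisions} 1.

Lata{\l}a, R., Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex
symmetric sets. \emph{Ann. Probab.} 27.

Lei, L., Bickel, P.J. (2021). An assumption-free exact test for fixed-design linear
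models with exchangeable errors. \emph{Biometrika} 108.

Mackey, L., Jordan, M.I., Chen, R.Y., Farrell, B., Tropp, J.A. (2014). Matrix
concentration inequalities via the method of exchangeable pairs.
\emph{Ann. Probab.} 42.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with
applications to the bootstrap. \emph{Ann. Statist.} 17.

Stein, C. (1956). Efficient nonparametric testing and estimation.
\emph{Proc. Third Berkeley Symp.} 1.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12.

van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

Wen, K., Wang, T., Wang, Y. (2025). Residual permutation test for regression
coefficient testing. \emph{Ann. Statist.} 53.

Westfall, P.H., Young, S.S. (1993). \emph{Resampling-Based Multiple Testing}. Wiley.

Wu, Y., Boos, D.D., Stefanski, L.A. (2007). Controlling variable selection by the
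addition of pseudovariables. \emph{J. Amer. Statist. Assoc.} 102.

\endgroup
\end{document}
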